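\documentclass[aps,onecolumn,showkeys]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{How measurement noise selects the order of the differential equation\\ that is learned from a time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A delay embedding with $p$ lags, fitted without statistical error to a stationary time series, defines a Markov model. We determine which process this model generates when the sampling step $\Delta$ tends to zero and the data carry white Gaussian measurement noise of variance $\sigma^2$, with $\sigma^2\Delta\to0$. The order of the limiting equation is selected by the window length $p\Delta$. Let the signal be of any origin, with $j$ derivatives, finite moments and a phase space density of finite Fisher information. Then windows of size $(\sigma^2\Delta)^{1/2j}$, with $p\ge j$, yield a Langevin equation of order $j$ whose random force stems entirely from the measurement. Between two successive such scales the limit is deterministic, provided that $p>j$ and that the signal and its density are regular at the next order. For a nonlinear stochastic differential equation of order $m$ with smooth coefficients, bounded nondegenerate multiplicative noise, finite moments and regular densities, we find all limits for $p\ge m$ and $\sigma^2\gg\Delta^{2m-1}$. This includes every fixed noise level. The true dynamics is then reproduced if and only if $p\Delta/(\sigma^2\Delta)^{1/2m}\to\infty$, apart from a discrete set of limiting ratios, which is empty unless the eigenvalues of the diffusion matrix are constant.
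\end{abstract}

\maketitle

\section{Introduction}

A fluctuating signal $X(t)\in\R^N$ is often described by a randomly forced differential equation of order $m$,
\begin{equation}\label{sde}
X^{(m)}=f(Z^m)+g(Z^m)\,\xi(t),\qquad Z^m:=(X,\dot X,\dots,X^{(m-1)}),
\end{equation}
where $\xi$ is Gaussian white noise and It\^o's convention is used. An experiment records only
\begin{equation}
Y_k=X(k\Delta)+\sigma\Gamma_k ,
\end{equation}
where the $\Gamma_k$ are standard Gaussian vectors, independent of each other and of the signal. Markov analysis \cite{review} estimates the dynamics from conditional statistics of such a record.

The state $Z^m$ is Markovian, but the record is not. The usual remedy is an embedding \cite{takens}: the window
\begin{equation}
W_n:=(Y_n,\dots,Y_{n+p-1})
\end{equation}
is used as the state, and the law of $Y_{n+p}$ given $W_n$ is estimated. If this law is learned exactly, one obtains the stationary Markov chain $\hat Y$ of order $p$ for which $(\hat Y_0,\dots,\hat Y_p)$ has the same law as $(Y_0,\dots,Y_p)$ \cite{shannon}. We call it the \emph{model with memory $p$}. It is the ideal outcome of any nonparametric autoregressive method. Its one-step statistics are perfect, but this says little about what it does over $1/\Delta$ steps.

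Lehle and Peinke \cite{LP} computed the conditional moments of the embedded series for $m=2$. They showed that differencing and measurement noise both leave errors that survive as $\Delta\to0$, and they corrected them for weak noise, $\sigma^2=O(\Delta^3)$. The differencing bias also appears in \cite{gloter,pokern}, and corrected estimators are given in \cite{uli,ferretti20}. Strong noise in first order equations is treated in \cite{boettcher}. These works estimate coefficients when the order is known. For Gaussian processes without measurement noise, Ferretti et al.\ \cite{ferretti22} showed that autoregressive models are not exact discretizations of higher order equations, and they left nonlinear processes open. A small-lag limit for linear equations is studied in \cite{chen}. The role of the window length under noise has been analyzed for state reconstruction \cite{casdagli} and for prediction and filtering \cite{ziemann,morzfeld}. We know of no earlier result on the process that the model generates when the noise is strong.

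The aim of this paper is to determine that process. Put
\begin{equation}\label{Dj}
R:=\sigma^2\Delta,\qquad \tau:=p\Delta,\qquad
D_j:=\frac{\sigma^2}{\Delta^{2j-1}}\Big[\frac{(2j)!}{j!}\Big]^2\frac{(p-j)!}{(p+j)!}\;\asymp\;\frac{R}{\tau^{2j}}\qquad(p\ge j).
\end{equation}
All limits are taken along sequences with $\Delta\to0$ and $R\to0$. Since the generated values contain white noise, we compare running integrals. We write $\hat Y\to\hat X$ if $\int_0^t\hat Y_{\lfloor s/\Delta\rfloor}ds$ converges in law to $\int_0^t\hat X(s)ds$ in $C[0,T]$ for every $T$.

Under the regularity assumptions of Sec.~\ref{sec_windows}, the answer is a ladder.
\begin{itemize}
\item If $D_j$ has a finite positive limit and the signal has $j$ derivatives, the model converges to a Langevin equation of order $j$ with noise intensity $\lim D_j$ (Theorem~\ref{thm1}). The signal need not obey any equation.
\item If $D_j\to0$ and $D_{j+1}\to\infty$, every limit solves a deterministic equation of order $j$ (Theorem~\ref{thm2}).
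\item For a signal obeying Eq.~(\ref{sde}) and $\sigma^2\gg\Delta^{2m-1}$, the ladder ends at $\tau\asymp R^{1/2m}$. There the order is correct and the diffusion matrix is multiplied by an explicit function of itself. Longer windows give the true process (Theorem~\ref{thm3}).
\end{itemize}
At a fixed noise level the rungs thus lie at $p\asymp\Delta^{-1/2},\Delta^{-3/4},\Delta^{-5/6},\dots$. The scale $R^{1/2m}$ is familiar from volatility estimation \cite{munk}. The proofs use two known ideas: Tweedie's formula for the conditional mean of Gaussian noise \cite{efron}, and the forward--backward martingale decomposition of Lyons and Zheng \cite{lz}.

The paper proceeds as follows. Section~\ref{sec_windows} transfers estimates from the data to the model. Sections~\ref{sec_filter} and \ref{sec_moments} construct a differencing scheme and compute its conditional moments. The three kinds of limit are derived in Secs.~\ref{sec_spurious}--\ref{sec_top}. A test case follows in Sec.~\ref{sec_test}, and Sec.~\ref{sec_summary} combines the results into a criterion for the memory.

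\section{Windows of the noisy values}\label{sec_windows}

The signal is always stationary. Two kinds of assumption will be used.
\begin{itemize}
\item[(S$_j$)] The paths of $X$ are $C^j$, and $X(0),\dots,X^{(j)}(0)$ have moments of all orders.
\item[(L$_m$)] $X$ solves Eq.~(\ref{sde}) with smooth $f$ and $g$. The matrix $a=gg^t$ is bounded and uniformly positive definite and has bounded first derivatives. $Z^m(0)$ and $f(Z^m(0))$ have moments of all orders.
\end{itemize}
We may take $g=a^{1/2}$. Note that (L$_m$) implies (S$_{m-1}$). The density of $Z^j$ is denoted by $\rho_j$, and the last block of its argument by $u\in\R^N$. A density is \emph{regular} if it is smooth and positive and has finite Fisher information $\int|\nabla\rho|^2/\rho$. Under (S$_j$) we put
\begin{equation}
f_j(z):=\E[X^{(j)}(0)\,|\,Z^j(0)=z],
\end{equation}
as in a Markovian projection \cite{gyongy}. We write $X_k=X(k\Delta)$ and $Z_k=Z(k\Delta)$, and $\|\cdot\|_q$ is the $L^q$ norm. Constants do not depend on $\Delta,\sigma,p$.

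A function $F$ of $(Y_0,\dots,Y_p)$ can be summed along the model,
\[
\cS[F](t):=\sum_{0\le n<t/\Delta}F(\hat Y_n,\dots,\hat Y_{n+p}).
\]
Each term has the law that $F$ has for the data. Moreover, the model is Markovian in both directions of time. So the terms are martingale differences if $\E[F|W_0]=0$, and martingale differences in reversed time if $\E[F|W_1]=0$. In either case $F$ is called \emph{centered}. It is called \emph{negligible} if $\cS[F]\to0$ in probability, uniformly on bounded intervals. Four rules follow.

\begin{itemize}
\item[(R1)] $F$ is negligible if $\|F\|_1=o(\Delta)$, or if $F$ is centered and $\|F\|_2=o(\sqrt\Delta)$. The second case is Doob's inequality.

\item[(R2)] If $F$ is centered and $\|F\|_4=O(\sqrt\Delta)$, then $\cS[F]$ is tight with continuous limits, by Burkholder's inequality. The limits are forward (or backward) martingales for the filtration of all jointly converging sums and states. Quadratic variations converge jointly, and so do integrals of adapted integrands that converge jointly to continuous limits \cite{kp}.

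\item[(R3)] Let $\zeta(W_0)-Z_k\to0$ in probability for some index $k=k(\Delta)$, and let $\psi(Z_0)\in L^2$. Then $\cS[\Delta\,\E[\psi(Z_k)|W_0]]$ is tight. If $\zeta(\hat W_{\lfloor t/\Delta\rfloor})$ converges in law to a continuous process $\hat Z$, the sum converges jointly to $\int_0^t\psi(\hat Z)ds$. Indeed, this is clear for bounded uniformly continuous $\psi$. It extends by approximation in $L^1$, because $\hat Z(s)$ has the law of $Z_0$.

\item[(R4)] $\Delta(Y_p-\E[X_p|W_0])$ is centered, with norm $O(\Delta+\sqrt{\Delta R})$, and hence negligible. So if (R3) applies with $k=p$, then $\hat Y$ converges to the first block of $\hat Z$.
\end{itemize}

For a random variable $r$, define its \emph{updates}
\begin{equation}
\delta^+r:=\E[r|Y_0,\dots,Y_p]-\E[r|W_0],\qquad \delta^-r:=\E[r|Y_0,\dots,Y_p]-\E[r|W_1].
\end{equation}
Both are centered. If $r_1$ is the time shift of $r_0$, then
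\begin{subequations}
\begin{align}
\E[r_1|W_1]-\E[r_0|W_0]&=\delta^+r_1-\delta^-r_1+\E[r_1-r_0|W_0]\label{I1}\\
&=\delta^+r_0-\delta^-r_0+\E[r_1-r_0|W_1],\label{I2}
\end{align}
\end{subequations}
and the left hand side telescopes under $\cS$.

Next we bound the error of estimates from a window $W$. Assume (S$_i$) and put $\alpha=1$, or assume (L$_i$) and put $\alpha=1/2$. Increments of $X^{(i-1)}$ over a time $t\le1$ are then $O(t^\alpha)$ in every $L^q$. Fit a polynomial of degree $i-1$ by least squares to $p'\ge i$ consecutive values of $W$, where $\tau'=p'\Delta\le1$. The fit reproduces polynomials, and the weights of its $l$-th derivative are $O(p'^{-1}\tau'^{-l})$. A conditional expectation is optimal in $L^q$ up to a factor two. Hence, for $l<i$ and $t$ within $O(\tau')$ of these samples,
\begin{equation}\label{LS}
\big\|X^{(l)}(t)-\E[X^{(l)}(t)|W]\big\|_q\le C\tau'^{-l}\big(\sigma p'^{-1/2}+\tau'^{\,i-1+\alpha}\big).
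\end{equation}

A single noisy value carries little information. The following form of this fact is proved in App.~\ref{app_one}.

\begin{lemma}\label{lem_one}
Let $q\ge2$ and $\|X_p-\E[X_p|W_0]\|_{2q}\le C\sigma\bar p^{-1/2}$ for some $\bar p>0$. If $r$ is a function of the signal and of the noise values other than $\Gamma_p$, then $\|\delta^+r\|_q\le C'\bar p^{-1/2}\|r\|_{2q}$. The same holds for $\delta^-$, with $X_0,W_1,\Gamma_0$ in place of $X_p,W_0,\Gamma_p$.
\end{lemma}

Before applying the lemma we may subtract from $r$ any function of $W_0$ (respectively $W_1$), since this does not change the update.

\section{Filtered differences}\label{sec_filter}

Fix $j\ge1$ and $p\ge j$, and let $\fd$ denote the forward difference. Consider the polynomial
\begin{equation}
w(k):=\binom{k+j}{j}\binom{p-1-k}{j-1}\Big/\binom{p+j}{2j}.
\end{equation}
It has degree $2j-1$ and vanishes at $k=-j,\dots,-1$ and at $k=p-j+1,\dots,p-1$. The values $w(0),\dots,w(p-j)$ are positive and sum to one, by Vandermonde's identity. Also $\fd^lw(k)=O(p^{-l-1})$ for $|k|\le2p$. We average the record with these weights and then take differences:
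\begin{equation}\label{filter}
\bar Y_n:=\sum_{k=0}^{p-j}w(k)Y_{n+k},\qquad \zeta(W_n):=\big(\Delta^{-l}\fd^l\bar Y_n\big)_{0\le l<j}.
\end{equation}
The signal part of the $l$-th block is an average of $X^{(l)}$ over the window. For $\tau\le1$, summation by parts shows that its noise part is $O(\sqrt{D_j\tau})$ in every $L^q$. Let $V_n$ be the last block and $\eps_n$ its noise part.

The weights are chosen so that the oldest value plays no special role in the increment of $V$. Summation by parts gives $V_1-V_0=\sum_{k=0}^pc_kY_k$, where
\[
c_k=-h(k)\quad(k<p),\qquad h(k):=(-1)^{j-1}\Delta^{1-j}\,\fd^jw(k-j),
\]
and
\[
c_p=\Delta^{1-j}\binom pj\Big/\binom{p+j}{2j},\qquad c_p+h(p)=\Delta^{1-j}\binom{p+j}{j}\Big/\binom{p+j}{2j}.
\]
Here $h$ is a polynomial of degree $j-1$. The increment is a $j$-th difference, so $\sum_{k\le p}c_kh(k)=0$. Therefore
\begin{equation}\label{var}
\sigma^2\sum_{k=0}^pc_k^2=\sigma^2c_p\big(c_p+h(p)\big)=D_j\Delta .
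\end{equation}
The $(j-1)$-th derivative of $h$ with respect to $k$ is $\frac12\Delta^{1-j}\binom{2j}{j}/\binom{p+j}{2j}$. Comparison with Eq.~(\ref{Dj}) gives $\sigma^2h(k)=\frac12D_j\Delta\,H(k\Delta)$, where $H$ is a polynomial in time with
\begin{equation}\label{H}
H^{(j-1)}=1,\qquad H^{(l)}=O(\tau^{j-1-l})\ \text{ on }[0,\tau].
\end{equation}
In summary,
\begin{equation}\label{e}
\eps_1-\eps_0=e+\sigma c_p\Gamma_p,\qquad e:=-\frac{D_j\Delta}{2}\sum_{k<p}\frac{H(k\Delta)}{\sigma}\,\Gamma_k,\qquad \|e\|_q\le C\Delta\sqrt{D_j/\tau}.
\end{equation}

\section{Conditional moments of the measurement noise}\label{sec_moments}

The variable $e$ has mean zero, but its conditional mean given the window does not vanish. That conditional mean will supply the spurious drift.

\begin{lemma}\label{lem_tw}
Let $p\ge j$, $Z=Z^j$ and $\rho=\rho_j$. The following expansions hold in $L^1$.

(a) Assume (S$_j$), that $\rho$ has finite Fisher information, and $D_j\to D\in(0,\infty)$. Then
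\begin{align*}
\E[X^{(j)}(0)|W_0]&=\E[f_j(Z_0)|W_0]+o(1),\\
\E[e|W_0]&=\tfrac12D\Delta\,\E[\nabla_u\log\rho(Z_0)|W_0]+o(\Delta),\\
\E[ee^t|W_0]&=\E[ee^t]+o(\Delta).
\end{align*}

(b) Assume (S$_j$) or (L$_j$), that $\rho$ is smooth and positive, and $D_j\to\infty$. Then for $\phi\in C_c^\infty(\R^{jN};\R^N)$,
\[
\E[\phi(Z_0)\cdot e\,|W_0]=\tfrac12D_j\Delta\,\Big\{\E\big[\rho^{-1}\nabla_u\cdot(\rho\phi)(Z_0)\,\big|W_0\big]+o(1)\Big\}.
\]
\end{lemma}

\begin{proof}
In both cases $\tau\to0$. It suffices to test against functions $G(W_0)$ with $|G|\le1$, uniformly in $G$. Put $y=(X_k/\sigma)_{k<p}$ and let $\bar G(y)$ be the average of $G$ over the measurement noise. Gaussian integration by parts bounds the first three derivatives of $\bar G$, as multilinear forms, independently of $G$ and of the dimension.

Fix a coordinate $\mu$ of $\R^N$, and let $\eta_\mu$ be the vector $(H(k\Delta)/\sigma)_{k<p}$ placed in that coordinate. Then
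\begin{equation}\label{ibp}
\E[Ge_\mu|X]=-\tfrac12D_j\Delta\,\bar G'(y)[\eta_\mu],\qquad |\eta_\mu|\le C(D_j\tau)^{-1/2}.
\end{equation}
Under (S$_j$), let $y^0(z)$ be the samples, divided by $\sigma$, of the polynomial of degree $j-1$ with initial derivatives $z$. Taylor's formula gives
\begin{equation}\label{rem}
\varrho:=y-y^0(Z_0),\qquad\|\varrho\|_2\le C\tau^j\sqrt p/\sigma\le C\sqrt{\tau/D_j}.
\end{equation}
Let $v$ be the vector of initial derivatives of $H$, placed in coordinate $\mu$. Then $\partial_vy^0=\eta_\mu$. By Eq.~(\ref{H}), $v$ tends to the unit vector in the direction $u_\mu$.

(a) The first expansion holds because $\bar G(y)$ may be replaced by $\bar G(y^0(Z_0))$, by Eq.~(\ref{rem}). For the second, expand
\[
\E\,\bar G'(y)[\eta_\mu]=\E\,\bar G'(y^0)[\eta_\mu]+\E\,\bar G''(y^0)[\eta_\mu,\varrho]+O(\sqrt\tau).
\]
The first term equals $-\int\bar G(y^0)\,\partial_v\rho\,dz=-\E[G\,\partial_{u_\mu}\log\rho(Z_0)]+o(1)$.

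In the second term, $L^1$-continuity of $X^{(j)}$ gives $\varrho=\sum_\nu X^{(j)}_\nu(0)\varrho_\nu+o(\sqrt\tau)$, with deterministic vectors $\varrho_\nu=O(\sqrt\tau)$. Up to $o(1)$, the term is therefore a finite sum of integrals
\[
\int\chi(z)\,\bar G''(y^0(z))[\eta_\mu,\varrho_\nu]\,dz,\qquad\chi=\rho f_{j,\nu}\in L^1(dz).
\]
Such an integral is at most $C\|\chi\|_{L^1}$ in modulus. For $\chi\in C_c^\infty$ it equals $-\int\partial_v\chi\;\bar G'(y^0)[\varrho_\nu]\,dz=O(\sqrt\tau)$. By density it tends to zero for every $\chi\in L^1$.

For the third expansion we use
\[
\E\big[G(e_\mu e_\nu-\E e_\mu e_\nu)\big]=\tfrac14D_j^2\Delta^2\,\E\,\bar G''(y)[\eta_\mu,\eta_\nu].
\]
Replacing $y$ by $y^0$ costs $O(\Delta^2\tau^{-1/2})$. One integration by parts in $z$ bounds the remaining term by the same quantity. It is $o(\Delta)$ because $\tau\ge\Delta$.

(b) Under (S$_j$), replacing $y$ by $y^0$ in $\E[\phi_\mu(Z_0)\bar G'(y)[\eta_\mu]]$ costs $C|\eta_\mu|\,\|\varrho\|_2\le C/D_j$. Integration by parts in $z$ turns the result into $-\int\bar G(y^0)\,\partial_v(\rho\phi_\mu)dz$, which gives the claim.

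Under (L$_j$), add to the polynomial the term $g(z)I(t)$, where $I$ is the $j$-fold integral of $\xi$ from time zero. This process is independent of $Z_0$. Equation~(\ref{rem}) then holds again, because $g$ is Lipschitz. Now $\partial_vy^0-\eta_\mu$ has $L^2$ norm at most $C\tau^{j-1/2}\sqrt p/\sigma\le CD_j^{-1/2}\to0$. The same integration by parts, at fixed $I$, completes the proof.
\end{proof}

For $j=p=2$ one has $D_2=6\sigma^2/\Delta^3$. Equation~(\ref{var}) and part (a) then have the form of the two noise terms in the moment equations of \cite{LP}.

\section{Spurious Langevin equations}\label{sec_spurious}

\begin{theorem}\label{thm1}
Assume (S$_j$), and let $Z^j$ have a density $\rho_j$ of finite Fisher information. Let $p\ge j$ and $D_j\to D\in(0,\infty)$. Then $\hat Y\to\hat X$, where $\hat X$ is the stationary solution with density $\rho_j$ of
\begin{equation}\label{lim1}
\hat X^{(j)}=f_j(\hat Z^j)+\frac D2\,\nabla_u\log\rho_j(\hat Z^j)+\sqrt D\;\xi(t).
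\end{equation}
\end{theorem}

\begin{proof}
Use the statistic $\zeta$ of Eq.~(\ref{filter}). Since $\tau\to0$, it differs from $Z^j_0$ and $Z^j_p$ by $o(1)$. The increment of each block except the last is exactly $\Delta$ times the next block. For the last block,
\[
V_1-V_0=\Delta X^{(j)}(0)+e+\sigma c_p\Gamma_p+o(\Delta)\quad\text{in }L^4 .
\]
Let $b$ be the drift in Eq.~(\ref{lim1}). It belongs to $L^2(\rho_j)$. Lemma~\ref{lem_tw}(a) and Eq.~(\ref{var}) give, in $L^1$,
\[
\E[V_1-V_0|W_0]=\Delta\,\E[b(Z^j_0)|W_0]+o(\Delta),\qquad \E[(V_1-V_0)^{\otimes2}|W_0]=D\Delta\,\mathrm{Id}+o(\Delta).
\]
The conditional mean is $O(\Delta)$ in $L^1$ and $O(\sqrt\Delta)$ in $L^4$. By interpolation its square is $o(\Delta)$ in $L^1$. So the centered part of $V_1-V_0$ satisfies (R2) and has conditional covariance $D\Delta\,\mathrm{Id}+o(\Delta)$. By L\'evy's theorem its sum converges to $\sqrt D$ times a Brownian motion.

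By (R1)--(R3), $\zeta(\hat W_{\lfloor t/\Delta\rfloor})$ is tight, and every limit is a stationary weak solution of Eq.~(\ref{lim1}) with density $\rho_j$. Along such a solution $\int_0^T|b|^2dt<\infty$ almost surely. This property determines the law. Indeed, stop when the integral reaches a given level and apply Girsanov's theorem, which expresses the stopped law through that of the equation without drift (cf.\ \cite[Prop.~5.3.10]{ks}). Rule (R4) completes the proof.
\end{proof}

The signal in Theorem~\ref{thm1} has a continuous $j$-th derivative, whereas the generated process has not. The model has turned measurement noise into a dynamical force. It has also added exactly the damping that keeps the density $\rho_j$ unchanged.

\section{Deterministic equations}\label{sec_det}

Between two rungs the spurious force on $X^{(j-1)}$ is too weak to matter. The one on $X^{(j)}$ is so strong that this derivative is averaged out.

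\begin{theorem}\label{thm2}
Let $j\ge0$. Assume (S$_{j+1}$) or (L$_{j+1}$), and let $\rho_{j+1}$ be smooth and positive. Let $p\ge j+1$ and $D_{j+1}\to\infty$.

If $j=0$, then $\hat Y$ converges to the constant $\E X(0)$.

If $j\ge1$ and $D_j\to0$, then every subsequence has a further subsequence along which $\hat Y\to\hat X$, where $\hat X$ is a stationary solution with density $\rho_j$ of
\begin{equation}\label{lim2}
\hat X^{(j)}=f_j(\hat Z^j).
\end{equation}
If $f_j$ is locally Lipschitz, the whole sequence converges.
\end{theorem}

\begin{proof}
Put $Z=Z^{j+1}$, $\rho=\rho_{j+1}$ and $D=D_{j+1}$, and take $\eps_n,e,c_p$ from Sec.~\ref{sec_filter} at order $j+1$. We have $\tau\to0$. By Eq.~(\ref{LS}) with $i=j+1$ and $p'=p$, Lemma~\ref{lem_one} applies with $\bar p=p$.

\emph{Averaging.} We claim that $\Delta\,\E[\psi(Z_0)|W_0]$ is negligible whenever $\psi\in L^2(\rho)$ and $\int\psi\rho\,du=0$ almost everywhere.

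Let $\phi\in C_c^\infty$ and $r_n=\phi(Z_{n+p-1})\cdot\eps_n$, so that $\|r_n\|_4\le C\sqrt{D\tau}$. The variable $r_1$ does not involve $\Gamma_0$. It involves $\Gamma_p$ only through a term of norm $O(\sigma c_p)=O(\sqrt{D\Delta})$. Lemma~\ref{lem_one} therefore gives $\|\delta^\pm r_1\|_2\le C\sqrt{D\Delta}$. Furthermore,
\[
r_1-r_0=[\phi(Z_p)-\phi(Z_{p-1})]\cdot\eps_0+[\phi(Z_p)-\phi(Z_0)]\cdot e+\sigma c_p\,\phi(Z_p)\cdot\Gamma_p+\phi(Z_0)\cdot e .
\]
Condition on $W_0$ and estimate in $L^1$. The first term gives $O(\Delta\sqrt{D\tau})$; under (L$_{j+1}$) this uses It\^o's formula, whose martingale part drops out. The second gives $O(\Delta\sqrt D)$ by Eq.~(\ref{e}). The third gives zero, and the fourth is described by Lemma~\ref{lem_tw}(b).

Now divide Eq.~(\ref{I1}) by $D$ and sum. The telescoping terms and the updates tend to zero. This proves the claim for $\psi=\rho^{-1}\nabla_u\cdot(\rho\phi)$ at each fixed time, and then uniformly by tightness.

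The field $\rho\phi$ ranges over all of $C_c^\infty$. A bounded function that annihilates all the divergences $\nabla_u\cdot(\rho\phi)$ does not depend on $u$. By the Hahn--Banach theorem these divergences are dense among the $L^1$ functions with vanishing $u$-integral. The claim follows by approximation in $L^1(\rho)$.

\emph{The limit.} For $j=0$, take $\psi=u-\E X(0)$ and use (R4).

For $j\ge1$, put $\zeta(W_0)=\E[Z^j_{p-1}|W_0]$. Equation~(\ref{LS}) with $i=j$ and $\alpha=1$ shows that either window estimates $Z^j_p$ with error $O(\sqrt{D_j\tau}+\tau)=o(\sqrt\tau)$. Hence $\|\delta^\pm Z^j_p\|_2=o(\sqrt\Delta)$. By Eq.~(\ref{I1}), the increment of the $l$-th block of $\zeta$ is $\Delta\,\E[X^{(l+1)}(0)|W_0]$ plus a negligible term. In the last block the averaging claim, with $\psi=u-f_j$, replaces $X^{(j)}$ by $f_j(Z^j)$. Rules (R3) and (R4) now give Eq.~(\ref{lim2}). The last assertion is uniqueness for this differential equation.
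\end{proof}

\section{Equations of the correct order}\label{sec_top}

Now assume (L$_m$), and put $Z=Z^m$, $U=X^{(m-1)}$, $\rho=\rho_m$ and $\tau_*=R^{1/2m}$. For $\tau\asymp\tau_*$ the true force and the spurious one have the same size. Their interplay is described by one universal function for each $m$.

For $\ell>0$, let $h\in H^m(0,\ell)$ solve
\begin{equation}\label{bvp}
\int_0^\ell\big(h^{(m)}\varphi^{(m)}+h\varphi\big)ds=\varphi(0)\qquad\text{for all }\varphi\in H^m(0,\ell),
\end{equation}
and define
\begin{equation}
\beta(\ell):=\frac{h^{(m-1)}(\ell)}{h^{(m-1)}(0)},\qquad\kappa(\ell):=\frac{1+\beta(\ell)}{1-\beta(\ell)},\qquad\beta(\infty):=0,\quad\kappa(\infty):=1 .
\end{equation}
Appendix~\ref{app_beta} shows that $\beta$ is analytic on $(0,\infty)$, that $|\beta|<1$, and that $\beta\to1$ as $\ell\to0$. It also gives
\begin{equation}\label{kappa}
\kappa(\ell)=\coth^2\frac\ell2\quad(m=1),\qquad\kappa(\ell)=\Big(\frac{\sinh s+\sin s}{\sinh s-\sin s}\Big)^2,\ \ s=\frac{\ell}{\sqrt2}\quad(m=2).
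\end{equation}
Functions of the symmetric matrix $a$ act on its eigenvalues.

\begin{theorem}\label{thm3}
Assume (L$_m$) with regular $\rho$. Let $\sigma^2/\Delta^{2m-1}\to\infty$ and $\tau/\tau_*\to\ell\in(0,\infty]$. Put $\hat a=a\,\kappa(\ell a^{1/2m})$. Then $\hat Y\to\hat X$, where $\hat X$ is the stationary solution with density $\rho$ of
\begin{equation}\label{lim3}
\hat X^{(m)}=f+\frac1{2\rho}\,\nabla_u\cdot\big[\rho\,(\hat a-a)\big]+\hat a^{1/2}\,\xi(t).
\end{equation}
In particular, $\hat Y\to X$ if $\ell=\infty$.
\end{theorem}

We first collect the ingredients. Let $n=\tau_*/\Delta$, which tends to infinity. Apply Eq.~(\ref{LS}) to $\min(p,\lceil n\rceil)$ samples at either end of a window. Then Lemma~\ref{lem_one} holds with $\bar p=n$. Near either end, $U$ is estimated with error $O(\sqrt{\tau_*})$ and the lower derivatives with error $O(\tau_*^{3/2})$. Consequently
\begin{equation}\label{updates}
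\|\delta^\pm U_p\|_4+\|\delta^\pm U_0\|_4=O(\sqrt\Delta),\qquad\|\delta^\pm X^{(l)}_p\|_2=o(\sqrt\Delta)\quad(l<m-1).
\end{equation}
In reversed time, $U$ is an It\^o process with diffusion matrix $a$ and drift
\begin{equation}\label{rev}
f^*=-f+\rho^{-1}\nabla_u\cdot(\rho a)\in L^2(\rho).
\end{equation}
This classical fact \cite{hp} is recalled in App.~\ref{app_key}. That appendix also proves that the updates at the two ends of the window are proportional. To state this, let $\zeta(W_0)=\E[Z_{p-1}|W_0]$ and $\beta_z=\beta(\ell a(z)^{1/2m})$.

\begin{lemma}\label{lem_key}
Under the assumptions of Theorem~\ref{thm3},
\[
\big\|\delta^-U_p-\beta_{\zeta(W_1)}\,\delta^-U_0\big\|_2=o(\sqrt\Delta).
\]
If $\ell<\infty$, then also $\|\delta^+U_0-\beta_{\zeta(W_0)}\,\delta^+U_p\|_2=o(\sqrt\Delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm3}]
By Eqs.~(\ref{I1}) and (\ref{updates}) and the rules of Sec.~\ref{sec_windows}, we may pass to a subsequence along which
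\[
\zeta(\hat W_{\lfloor t/\Delta\rfloor})\to\hat Z,\qquad\cS[\delta^\pm U_p]\to M^\pm,\qquad\cS[\delta^\pm U_0]\to P^\pm
\]
jointly in law. Here $M^+,P^+$ are forward martingales and $M^-,P^-$ are backward martingales. The process $\hat Z$ is stationary with density $\rho$, and each of its blocks is the derivative of the previous one. Its last block satisfies
\begin{equation}\label{fw}
\hat U(t)-\hat U(0)=\int_0^tf\,ds+M^+(t)-M^-(t).
\end{equation}
Here and below, coefficients are evaluated at $\hat Z$.

\emph{Quadratic variations.} Put $K_i=(U_p-\E[U_p|W_i])^{\otimes2}$ for $i=0,1$. Conditioning $K_0-K_1$ on $Y_0,\dots,Y_p$ gives
\[
(\delta^+U_p)^{\otimes2}-(\delta^-U_p)^{\otimes2}=\delta^+K_0-\delta^-K_1+\Cov(U_p|W_0)-\Cov(U_p|W_1).
\]
Since $\|K_i\|_4=O(\tau_*)$, the two updates on the right are $O(\sqrt{\Delta\tau_*})$ in $L^2$, and so negligible. Splitting $U_p-U_{p-1}$ into its conditional mean given the past and a martingale increment shows that, in $L^1$,
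\[
\Cov(U_p|W_0)=\Cov(U_{p-1}|W_0)+\Delta\,\E[a(Z_{p-1})|W_0]+o(\Delta).
\]
The remaining covariances telescope and are $O(\tau_*)$. Hence
\begin{equation}\label{br}
d[M^+]-d[M^-]=a\,dt .
\end{equation}
If $\ell=\infty$, Lemma~\ref{lem_key} gives $M^-=0$. Then Eqs.~(\ref{fw}) and (\ref{br}) say that $\hat Z$ solves Eq.~(\ref{sde}), which settles this case.

\emph{The other end of the window.} Let $\ell<\infty$. Then $\E[U_{p-1}-U_0|W_0]\to0$. Equation~(\ref{I2}) with $r_n=U_n$, together with Eq.~(\ref{rev}), gives a second representation
\begin{equation}\label{bw}
\hat U(t)-\hat U(0)=-\int_0^tf^*ds+P^+(t)-P^-(t).
\end{equation}
The argument for Eq.~(\ref{br}), read in reversed time, gives $d[P^-]-d[P^+]=a\,dt$. Lemma~\ref{lem_key} gives
\[
dP^+=\beta\,dM^+,\qquad dM^-=\beta\,d^*P^-,
\]
where $\beta$ stands for $\beta_{\hat Z}$ and $d^*$ denotes a backward It\^o integral. Thus
\[
d[M^+]=a\,dt+\beta\,d[P^-]\,\beta,\qquad d[P^-]=a\,dt+\beta\,d[M^+]\,\beta .
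\]
The matrix $\beta$ is symmetric, commutes with $a$, and has norm bounded away from one. Iterating the two relations therefore yields
\begin{equation}\label{br2}
d[M^+]=d[P^-]=a(1-\beta^2)^{-1}dt .
\end{equation}

\emph{Elimination of the backward martingales.} By Eqs.~(\ref{fw}) and (\ref{bw}),
\begin{equation}\label{A}
A:=P^--M^-=P^+-M^+-\int\rho^{-1}\nabla_u\cdot(\rho a)\,ds .
\end{equation}
So $A$ is both a backward martingale and a forward semimartingale. With $\Theta=\beta(1-\beta)^{-1}$ we have $dM^-=\Theta\,d^*A$.

Along refining partitions, the backward integral is the limit in probability of Riemann sums with right endpoints. It thus equals the forward integral plus the covariation of $\Theta(\hat Z)$ and $A$. The function $\Theta$ is $C^1$, and only the last block of $\hat Z$ contributes to the covariation. Using each representation of $A$ once, together with Eq.~(\ref{br2}), we find
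\[
d[\hat U,A]=d[M^+,P^+-M^+]-d[M^-,P^--M^-]=-\big\{(1-\beta)+\beta(1-\beta)\big\}\frac{a\,dt}{1-\beta^2}=-a\,dt .
\]
It follows that
\[
dM^-_\mu=\sum_\nu\Theta_{\mu\nu}\,dA_\nu-\sum_{\nu,\lambda}(\partial_{u_\lambda}\Theta_{\mu\nu})\,a_{\nu\lambda}\,dt .
\]
Inserting this and Eq.~(\ref{A}) into Eq.~(\ref{fw}) gives
\[
d\hat U=\big\{f+\rho^{-1}\nabla_u\cdot(\rho\,\Theta a)\big\}dt+(1+\beta)\,dM^+ .
\]
Here $2\Theta a=\hat a-a$, and the martingale has quadratic variation $\hat a\,dt$ by Eq.~(\ref{br2}). This is Eq.~(\ref{lim3}).

The matrix $\hat a^{1/2}$ is Lipschitz and uniformly positive definite, and the drift belongs to $L^2(\rho)$. The law is therefore unique, as in the proof of Theorem~\ref{thm1}. Rule (R4) completes the proof.
\end{proof}

\section{Test case}\label{sec_test}

Consider a particle at temperature $T$ in a confining polynomial potential $\Phi$,
\begin{equation}\label{test}
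\ddot X=-\Phi'(X)-\gamma\dot X+\sqrt{2\gamma T}\,\xi(t).
\end{equation}
Its density is proportional to $\exp[-(\Phi+\dot x^2/2)/T]$, so all assumptions hold and $f_1=0$. The example of \cite{LP} is the case $\Phi=x^2/2$, $\gamma=3$, $T=1/6$. For a fixed noise level $\sigma>0$ and $p\ge2$, the theorems give Table~\ref{tab}.

\begin{table}[h]
\begin{tabular}{|l|l|}
\hline
window & generated process\\
\hline
$\tau\ll R^{1/2}$ & the constant $\E X(0)$\\
$\tau\sim\ell R^{1/2}$ & $\dot{\hat X}=-\frac{D}{2T}\Phi'(\hat X)+\sqrt D\,\xi$, with $D=4/\ell^2$\\
$R^{1/2}\ll\tau\ll R^{1/4}$ & a particle at rest, at a position drawn from $\rho_1$\\
$\tau\sim\ell R^{1/4}$ & Eq.~(\ref{test}) with $\gamma$ replaced by $\gamma\,\kappa\big(\ell(2\gamma T)^{1/4}\big)$\\
$\tau\gg R^{1/4}$ & Eq.~(\ref{test})\\
\hline
\end{tabular}
\caption{Limits of the model with memory $p=\tau/\Delta$ for Eq.~(\ref{test}).}\label{tab}
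\end{table}

The second row looks like a sound overdamped description and has the correct Boltzmann density. Its mobility, however, is set by the instrument and does not depend on $\gamma$. Adding lags then makes the particle stand still before it makes the model correct. In the fourth row, Eq.~(\ref{kappa}) shows that the friction is exact precisely when $\ell(2\gamma T)^{1/4}$ is a multiple of $\sqrt2\,\pi$.

Theorem~\ref{thm1} also applies for $\gamma=0$, that is, to Hamiltonian trajectories started from the Gibbs density. For $\tau\sim\ell R^{1/4}$ the model then learns Eq.~(\ref{test}) with friction $72/(T\ell^4)$. It invents a heat bath.

\section{Summary of results}\label{sec_summary}

Let $\mathcal E$ be the set of $\ell\in(0,\infty)$ such that $\beta(\ell b^{1/2m})=0$ for every eigenvalue $b$ of every $a(z)$.

\begin{corollary}
Assume (L$_m$) with regular densities $\rho_1,\dots,\rho_m$. Let $p\ge m$, $\sigma^2\Delta\to0$ and $\sigma^2/\Delta^{2m-1}\to\infty$. Then every such sequence has a subsequence that is covered by one of Theorems~\ref{thm1}--\ref{thm3}. Moreover, $\hat Y\to X$ if and only if all limit points of
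\[
p\Delta\big/(\sigma^2\Delta)^{1/2m}
\]
lie in $\mathcal E\cup\{\infty\}$. The set $\mathcal E$ is discrete. It is empty if $m=1$ or if the eigenvalues of $a$ are not constant.
\end{corollary}

\begin{proof}
Pass to a subsequence along which the ratio tends to some $\ell\in[0,\infty]$ and all $D_j$ converge in $[0,\infty]$.

If $\ell>0$, Theorem~\ref{thm3} applies. The limit has the law of $X$ exactly when $\hat a=a$ everywhere. Indeed, the law determines the quadratic variation, $\rho$ is positive, and both matrices are continuous.

If $\ell=0$, then $D_m\to\infty$. Let $j<m$ be the largest index for which $D_j$ has a finite limit, with $j=0$ if there is none. If that limit is positive, Theorem~\ref{thm1} applies. Then $\hat X^{(j-1)}$ is not differentiable, whereas $X^{(j-1)}$ is. Otherwise Theorem~\ref{thm2} applies. Then $\hat Z^{j+1}$ has no density, whereas $Z^{j+1}$ has one.

Finally, $\beta$ is analytic and not identically zero, so its zeros are isolated. A nonconstant ordered eigenvalue of $a$ takes a whole interval of values. For $m=1$, Eq.~(\ref{kappa}) shows that $\beta$ has no zeros.
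\end{proof}

\section{Conclusions}

Under strong measurement noise, an embedding whose dimension matches the order of the equation is far from sufficient. At a fixed noise level, and apart from the exceptional ratios above, a signal of order $m$ requires $p\gg\Delta^{-1+1/2m}$ lags. Shorter windows can produce well-formed equations of lower order that have the correct stationary density. Agreement of densities, or of one-step statistics, therefore does not establish the order of a process.

The results concern the ideal model with unlimited data, and they give no rates of convergence. They assume white Gaussian measurement noise. The classification does not cover memories $p<m$, nor the weak noise regime $\sigma^2=O(\Delta^{2m-1})$, which for $m=2$ is the setting of \cite{LP}.

\appendix

\section{Influence of a single value}\label{app_one}

We prove Lemma~\ref{lem_one}. Put $\eta=(X_p-\E[X_p|W_0])/\sigma$. Given $W_0$, observing $Y_p$ amounts to observing $\eta+\Gamma$, where $\Gamma$ is standard Gaussian and independent of $(\eta,r)$. It suffices to prove
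\begin{equation}\label{one}
\big\|\E[r|\eta+\Gamma]-\E r\big\|_q\le C\,\theta\,\|r\|_{2q},\qquad\theta:=\|\eta\|_{2q},
\end{equation}
with $C$ depending only on $q$ and $N$. One then applies this conditionally on $W_0$ and uses the Cauchy--Schwarz inequality.

We may assume $\E r=0$. We may also assume $\theta\le1/2$, since otherwise Eq.~(\ref{one}) is trivial. Let $\Omega=\{|\eta|\le1\}$. Its complement has probability at most $\theta^{2q}$, so $\|r1_{\Omega^c}\|_q\le\theta\|r\|_{2q}$. The same bound holds for $|\E[r1_\Omega]|$.

Put $\Lambda=\exp(y\cdot\eta-|\eta|^2/2)$. With respect to the standard Gaussian measure, $\eta+\Gamma$ has density $\E\Lambda\ge\frac12e^{-|y|-1/2}$. On $\Omega$ we have $|\Lambda-1|\le C|\eta|e^{2|y|}$, and therefore
\[
|\E[r1_\Omega\Lambda]|\le C\theta\|r\|_{2q}\,e^{2|y|}.
\]
The $q$-th moment of $\E[r1_\Omega|\eta+\Gamma]$ is the Gaussian integral of $|\E[r1_\Omega\Lambda]|^q(\E\Lambda)^{1-q}$. It is thus at most $(C\theta\|r\|_{2q})^q$, which proves Eq.~(\ref{one}). The proof for $\delta^-$ is the same.

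\section{The function $\beta$}\label{app_beta}

Equation~(\ref{bvp}) means that $(-1)^mh^{(2m)}+h=0$, with the following boundary conditions. The derivatives of orders $m,\dots,2m-2$ vanish at both ends, $h^{(2m-1)}(\ell)=0$, and $h^{(2m-1)}(0)=(-1)^m$. Differentiation shows that
\[
\sum_{i=0}^{2m-2}(-1)^ih^{(i)}h^{(2m-2-i)}+(-1)^m\big(h^{(2m-1)}\big)^2
\]
is constant. Comparing its values at the two ends gives
\[
h^{(m-1)}(0)^2-h^{(m-1)}(\ell)^2=1 .
\]
So $\beta$ is well defined and $|\beta|<1$.

After rescaling to the unit interval, $h/h(0)$ minimizes $\ell^{-2m}\int(\varphi^{(m)})^2+\int\varphi^2$ subject to $\varphi(0)=1$. This coercive form depends analytically on $\ell$, and hence so does $\beta$. As $\ell\to0$, the minimizer converges in $H^m$ to the polynomial of degree less than $m$ that has the least $L^2$ norm subject to $\varphi(0)=1$. That polynomial is proportional to $\sum_{i<m}p_i(0)p_i$, where the $p_i$ are the orthonormal Legendre polynomials. Its degree is exactly $m-1$, so $\beta\to1$.

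For $m=1$, $h(t)$ is proportional to $\cosh(\ell-t)$, and $\beta=1/\cosh\ell$. For $m=2$, put $x=(\ell-t)/\sqrt2$, $s=\ell/\sqrt2$, and
\[
F_1(x)=\sinh x\sin x,\qquad F_2(x)=\cosh x\sin x-\sinh x\cos x .
\]
The boundary conditions make $h''$ proportional to $F_2(s)F_1(x)-F_1(s)F_2(x)$. Since $h'=-(h'')'''$, one obtains
\[
\beta=\frac{2\sinh s\,\sin s}{\sinh^2s+\sin^2s}.
\]
This proves Eq.~(\ref{kappa}).

\section{Updates at the two ends of a window}\label{app_key}

\emph{Time reversal.} Let $L$ be the generator of $Z$ and $\psi\in C_c^\infty$. The function $\E[\psi(Z(t))|Z(0)=z]$ solves the backward Kolmogorov equation in the sense of distributions. To see this, cut off the smooth coefficients outside a large ball and pass to the limit. Test this equation with $\rho\phi$, where $\phi\in C_c^\infty$, and use the stationary Fokker--Planck equation for $\rho$. It follows that the Markov process $Z(-t)$ solves the martingale problem for the adjoint of $L$ in $L^2(\rho)$. This is Eq.~(\ref{rev}).

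Thus $X(-t)$ obeys an equation of the same type as $X$, with a drift in $L^2$. The argument below uses only this integrability of the drift, together with Eq.~(\ref{LS}), which is symmetric in time. About $\zeta$ it uses only that it is a consistent estimate made from the conditioning window. It therefore suffices to prove the first assertion of Lemma~\ref{lem_key}.

\emph{Reduction.} Let $\cG=\sigma(X_0,W_1)$ and
\[
\vartheta:=\tau_*^{-1/2}\Big\{U_p-\E[U_p|W_1]-\beta_{\zeta(W_1)}\big(U_0-\E[U_0|W_1]\big)\Big\}.
\]
By Eq.~(\ref{LS}), $\vartheta$ is bounded in every $L^q$. We will show that
\begin{equation}\label{goal}
\|\E[\vartheta|\cG]\|_1\to0 .
\end{equation}
By interpolation the same then holds in $L^4$. Since $\Gamma_0$ is independent of $(\vartheta,\cG)$, we have $\delta^-\vartheta=\delta^-\E[\vartheta|\cG]$. Lemma~\ref{lem_one} gives $\|\delta^-\vartheta\|_2=o(n^{-1/2})$. Multiplying by $\sqrt{\tau_*}=\sqrt{n\Delta}$ proves Lemma~\ref{lem_key}.

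\emph{A linear residual.} Fix $\epsilon>0$ and $K\ge1$. Put $p'=p$ if $\ell<\infty$, and $p'=\lceil Kn\rceil$ if $\ell=\infty$. Move the time origin to the sample $p-p'$, measure time in units of $\tau_*$, and multiply the signal by $\tau_*^{1/2-m}$. The last $p'$ values then read
\[
y_l=x(s_l)+\sqrt n\,\Gamma_l,\qquad s_l=l/n,\qquad 1\le l\le p'.
\]
The process $x^{(m-1)}$ has diffusion matrix $a$ and drift $\sqrt{\tau_*}f$. Put $\lambda=p'/n$.

Divide the unscaled state space into cubes of side $\epsilon$. Let $Z_*$ be the state at the new origin, $Q$ its cube, and $\bar a$ the value of $a$ at the center of $Q$. We work in an eigenbasis of $\bar a$, one component at a time. For an eigenvalue $b$, define on $H^m(0,\lambda)$
\[
\cB(\varphi,\varphi'):=\frac1b\int_0^\lambda\varphi^{(m)}\varphi'^{(m)}ds+\frac1n\sum_{l=1}^{p'}\varphi(s_l)\varphi'(s_l),\qquad\cB(\varphi):=\cB(\varphi,\varphi),
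\]
where $\varphi$ and $\varphi'$ are two test functions. The sum differs from the integral $\int\varphi\varphi'$ by $O(1/n)$ in the norm of forms on $H^m$. Hence, for large $n$, $\cB$ is coercive with a constant independent of $b$ and $K$.

If $\ell<\infty$, let $h_0$ represent evaluation at zero with respect to $\cB$, and put $\beta_n=h_0^{(m-1)}(\lambda)/h_0^{(m-1)}(0)$. Convergence of the forms and a rescaling of time show that $\beta_n\to\beta(\ell b^{1/2m})$, uniformly in $b$. If $\ell=\infty$, put $\beta_n=0$.

Let $k$ represent the functional
\[
\cL(\varphi):=\varphi^{(m-1)}(\lambda)-\beta_n\varphi^{(m-1)}(0).
\]
Then $\cB(k)$ and $\|k\|_{H^m}$ are bounded, uniformly in $K$. For $\ell<\infty$ the choice of $\beta_n$ gives
\begin{equation}\label{k0}
k(0)=\cB(k,h_0)=\cL(h_0)=0 .
\end{equation}
For $\varphi\in H^m$ define
\[
r(\varphi):=\frac1b\int_0^\lambda\varphi^{(m)}dx^{(m-1)}-\frac1{\sqrt n}\sum_l\varphi(s_l)\Gamma_l .
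\]
The function $k^{(m)}$ is piecewise polynomial, so the identity $\cL=\cB(k,\cdot)$ extends to $C^{m-1}$ paths. Therefore
\begin{equation}\label{res}
r(k)=\cL(x)-\frac1n\sum_lk(s_l)y_l .
\end{equation}
Let $r$ be the vector with these components. It is bounded in $L^2$.

\emph{The residual is almost unpredictable.} Let $|\Psi|\le1$. If $\ell<\infty$, let $\Psi$ be a function of $(Q,X_0,y)$. If $\ell=\infty$, let it be a function of $y$ and of the whole past of signal and noise up to the new origin. In both cases this class includes all $\cG$-measurable functions bounded by one.

Average $\Psi$ over $\Gamma_1,\dots,\Gamma_{p'}$. As in Sec.~\ref{sec_moments}, this gives a function $\bar\Psi$ of $(x(s_l)/\sqrt n)_l$ with bounded derivatives, and
\[
\E[\Psi\,r(k)]=\E\Big[\bar\Psi\,\frac1b\int k^{(m)}dx^{(m-1)}-\bar\Psi'\big[(k(s_l)/\sqrt n)_l\big]\Big].
\]
Replace $x$ by the \emph{free} path, which has the same initial state and Brownian motion, no drift, and diffusion matrix $\bar a$. The stochastic integral and the argument of $\bar\Psi$ change by $O(\epsilon+\sqrt{\tau_*})$ in $L^2$. So the expectation changes by at most $C_K(\epsilon+\sqrt{\tau_*})$.

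For the free path, $(y,r(\varphi))$ is Gaussian given the past. The variable $r(\varphi)$ has mean zero and variance $\cB(\varphi)$. Let $T_\varphi$ be the Taylor polynomial of $\varphi$ of degree $m-1$ at zero. Taylor's formula gives
\begin{equation}\label{cov}
\Cov\big(y_l,r(\varphi)\big)=\big[\varphi(s_l)-T_\varphi(s_l)\big]-\varphi(s_l)=-T_\varphi(s_l).
\end{equation}

Suppose first that $\ell<\infty$. Fix a cube and put $\psi(z)=\E[\Psi|Z_*=z]$ on it. Let $v$ be the vector of initial derivatives of $k$, converted to the original units. Then $|v|=O(\sqrt{\tau_*})$. By Eq.~(\ref{k0}), a shift along $v$ does not change the argument $X_0$ of $\Psi$. Gaussian integration by parts and Eq.~(\ref{cov}) therefore give
\[
\E[\Psi\,r(k)|Z_*=z]=-\partial_v\psi(z),
\]
and this is bounded by $\cB(k)^{1/2}$. For any smooth $\chi$ with compact support inside the cube,
\[
\Big|\int_Q\rho\,\partial_v\psi\,dz\Big|\le C\|\rho-\chi\|_{L^1(Q)}+\|\partial_v\chi\|_{L^1}.
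\]
So the contribution of each cube tends to zero, uniformly in $\Psi$. It is at most $C\int_Q\rho$, so the sum over cubes tends to zero as well.

Suppose next that $\ell=\infty$. Take a smooth cutoff $0\le\chi\le1$ that vanishes near $0$, equals one near $\lambda$, and has derivatives $O(1/K)$. By Eq.~(\ref{cov}), $r(\chi k)$ is independent of $y$ given the past. Since $\cB(k,\chi k)=\cL(\chi k)=\cB(k)$, we get
\[
|\E[\Psi\,r(k)]|^2\le\cB(k-\chi k)=\cB(\chi k)-\cB(k)\le C/K .
\]

Returning to the true path, we conclude that
\begin{equation}\label{small}
\limsup\|\E[r|\cG]\|_1\le C_K\epsilon+CK^{-1/2}.
\end{equation}
For $\ell<\infty$ the parameter $K$ plays no role and the last term is absent.

\emph{Conclusion.} The matrix $\beta_z$ is Lipschitz in $z$. By Eq.~(\ref{res}) and the convergence of $\beta_n$, there is a function $\Lambda$ such that
\[
\vartheta=r+\Lambda(Q,W_1)+O(\epsilon)+o(1)\quad\text{in }L^2 .
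\]
In particular, $\Lambda$ is bounded in $L^2$. The state $Z_*$ has a density and $\zeta(W_1)-Z_*\to0$ in probability. So the cube that contains $\zeta(W_1)$ equals $Q$ with probability tending to one.

Substitute that cube for $Q$ and truncate at height $1/\epsilon$. This gives a function $\tilde\Lambda$ of $W_1$ alone with $\limsup\|\Lambda-\tilde\Lambda\|_1\le C\epsilon$. Since $\E[\vartheta|W_1]=0$,
\[
\|\E[\vartheta|\cG]\|_1\le2\|\E[\vartheta-\tilde\Lambda|\cG]\|_1\le2\|\E[r|\cG]\|_1+C\epsilon+o(1).
\]
Insert Eq.~(\ref{small}), let $\epsilon\to0$, and then let $K\to\infty$. This proves Eq.~(\ref{goal}).

\end{document}
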